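# Which Conditional Effects Can Be Compiled Away? An Algebraic Classification of Factored Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Nebel showed that conditional effects, taken as a whole, cannot be compiled into STRIPS with linear growth of plans. We ask which conditional effects can. We consider *factored* effects, in which an operator updates each finite-domain variable by a map from a fixed repertoire, and we look for bounds on plan growth that do not depend on the size of the domain. For compilation schemes that translate each initial or goal fact into a bounded number of literals, we classify all repertoires. If initial values are arbitrary, such a bound exists exactly when the repertoire generates a right regular band, and then plans need not change at all. If the variables start from a fixed value, a bound exists exactly when the generated monoid lies in the variety **DA**. In that case a decidable condition determines whether one extra step suffices or whether the growth is polynomial and at least quadratic. If a fact may be translated into polynomially many literals, every repertoire in **DA** can be compiled away in polynomial time with one extra step. Finally, under Nebel's unmodified definition, effects that merely toggle atoms already force nearly quadratic growth.

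## 1. Introduction

There are two standard ways of removing conditional effects from a planning domain. Gazen and Knoblock (1997) keep plans short at the price of exponentially many operators. Nebel (2000) keeps the domain polynomial at the price of plans that grow by a factor depending on the domain. Gerevini, Percassi, and Scala (2024) improve the second method by exploiting the structure of the given effects. Nebel also proved, within his framework of *compilation schemes*, that polynomial size and linear plan growth cannot be achieved together.

This result concerns the language feature as a whole, and its proof uses an operator that copies atoms to other atoms. Many conditional effects are more modest. When an elevator stops, the new status of each passenger depends only on that passenger's old status. When a face of Rubik's cube turns, the same holds for each cubie. Such *factored* effects have been studied in connection with task reformulation and abstraction heuristics (Torralba & Sievers, 2019; Büchner, Ferber, Seipp, & Helmert, 2024). We ask which of them can be compiled away so that the length of the new plan is bounded by a function of the length of the old one alone. We know of no earlier classification of this kind.

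The answer depends on the monoid generated by the maps that operators may apply to a variable. Suppose first that each fact of the initial state and the goal is translated into a bounded number of literals, as in all of Nebel's constructions. Then there is a dichotomy. If the monoid satisfies the equation $sts=ts$, operators can be translated one by one. Otherwise no function bounds the growth.

If the variables always start from a fixed value, the boundary moves to the variety **DA**, which is known from two-variable logic (Thérien & Wilke, 1998; Tesson & Thérien, 2002). A new case then appears, in which the growth is polynomial but not linear. For the effects that describe elevator passengers it is exactly quadratic.

Larger translations help. With polynomially many literals per fact, all effects in **DA** can be compiled away with one extra step, whatever the initial values are. We do not prove a matching lower bound for such translations.

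The lower bounds need a different method from Nebel's, which examines one-step plans. Plans of any fixed length turn out to be compilable for every repertoire. Moreover, a compiled plan may encode the original plan in an arbitrary way, so we cannot assume a step-by-step simulation. Our main tool is a lemma that extracts a weak form of such a simulation from any scheme with bounded translations. It uses a conditioning argument from communication complexity (Göös, Lovett, Meka, Watson, & Zuckerman, 2016).

Connections between **DA**, decision lists and shallow circuits are known (Gavaldà & Thérien, 2003; Grosshans, McKenzie, & Segoufin, 2022; Barloy, Cadilhac, Paperman, & Zeume, 2022). In those models the input word is read directly, so their lower bounds do not apply to compilation schemes as they stand.

Sections 2 and 3 define the formalisms and the schemes. Section 4 contains the constructions and Section 5 the lower bounds. Section 6 discusses what remains open.

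## 2. Planning Formalisms with Factored Effects

### 2.1 Effect Types

An **effect type** is a set $\Gamma$ of maps from a finite set $Q$ to itself, where $|Q|\ge2$ and $\Gamma$ contains the identity $\mathbf 1$. We call its elements **letters**. For $x\in Q$ and $w\in\Gamma^*$, the value $x\cdot w$ results from applying the letters of $w$ from left to right. The notation extends to sets of values and of words.

We write $w\equiv w'$ if the two words induce the same map, and $\mathit{alph}(w)$ for the set consisting of $\mathbf 1$ and the letters of $w$. Subwords need not be contiguous, and $[n]=\{1,\dots,n\}$.

A **domain structure** $\Xi=\langle\Sigma,V,\mathbf O\rangle$ of the formalism $\mathcal S_\Gamma$ consists of propositional atoms $\Sigma$, variables $V$ with values in $Q$, and operators $\mathbf O$. A **fact** is a literal over $\Sigma$ or an equation $v=y$. An operator has

- a set of facts as its precondition,
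- a consistent set of literals as its unconditional effect, and
- for each $v\in V$, a letter that it applies to the value of $v$.

An **instance** adds a complete initial state and a consistent set of goal facts. Plans are defined as usual. Thus $\mathcal S_\Gamma$ extends STRIPS by one particular kind of conditional effect.

The formalism $\mathcal S_{\Gamma,q_0}$ admits only initial states in which every variable has the **start value** $q_0$. The atoms in $\Sigma$ remain unrestricted. Whenever we use a start value, we assume $q_0\cdot\Gamma^*=Q$.

**Example 1** *We use the following effect types, omitting the identity.*

- Assignment: *all constant maps.*
- Latch: *the values are* open, $0$, $1$. *For $i=0,1$, one letter sends* open *to $i$ and fixes the other values.*
- Passenger: *the values are* waiting, boarded, served. *The letter* board *sends* waiting *to* boarded, *and* leave *sends* boarded *to* served. *All other values are fixed.*
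- Level: *the values are $0,1,2$. The letters* up *and* down *add and subtract one where possible.*
- Toggle: *the values are $0,1$, and* flip *exchanges them.*

*In the last four types, the first value listed is the start value.*

### 2.2 Three Classes of Effect Types

We call $\Gamma$ **overwriting** if $uw\equiv w$ whenever $\mathit{alph}(u)\subseteq\mathit{alph}(w)$. Equivalently, the generated monoid satisfies $sts=ts$, that is, it is a *right regular band*. In particular, $ww\equiv w$ for all $w$.

We say that $\Gamma$ is **in DA** if $eze\equiv e$ for all words $e,z$ with $ee\equiv e$ and $\mathit{alph}(z)\subseteq\mathit{alph}(e)$. This is a standard description of the monoids in that variety (Tesson & Thérien, 2002).

A **simple language** has one of the forms
$$A^*,\qquad B^*bA^*,\qquad A^*bB^*,$$
where $\mathbf 1\in B\subseteq A\subseteq\Gamma$ and $b\in A-B$. The pair $(\Gamma,q_0)$ is **simple** if, for every $y\in Q$, the language
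$$L_{\neq y}=\{w\mid q_0\cdot w\ne y\}$$
is a union of simple languages.

All three properties are decidable, since the monoid is finite and there are finitely many simple languages.

Simple pairs are in **DA**. Membership in a simple language depends only on the order of the first occurrences and the order of the last occurrences of the letters other than $\mathbf 1$. These orders are the same in $ue$ and $ueze$ if $\mathit{alph}(z)\subseteq\mathit{alph}(e)$, and every value has the form $q_0\cdot u$.

**Example 2** *Assignment is overwriting. The latch is simple but not overwriting.*

*The passenger is in* **DA**. *Values only move forward, so a value fixed by a word is fixed by each of its letters. It is not simple, because every simple language containing the word* leave board *also contains a word that leads to* served.

*The level is not in* **DA**, *as $e=$* up down *and $z=$* up *show. Neither is the toggle.*

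## 3. Compilation Schemes and Plan Growth

Following Nebel (2000), we write $\mathcal S_{\mathcal L}$ for STRIPS with literals, $\mathcal S_{\mathcal B}$ for its extension by Boolean preconditions, and $\mathcal S_{\mathcal{BI}}$ for the further extension by incomplete states. All three have only unconditional effects. Our constructions have target $\mathcal S_{\mathcal L}$, and Nebel's Theorem 6 carries them over to basic STRIPS without changing plans. Our lower bounds hold for the target $\mathcal S_{\mathcal B}$.

A **compilation scheme** assigns to each source domain structure $\Xi$ the following data, of total size polynomial in that of $\Xi$:

- a target domain structure;
- sets of target literals $f_{\rm init}$ and $f_{\rm goal}$;
- sets of target literals $t_{\rm init}(\zeta,x)$ and $t_{\rm goal}(\zeta,x)$ for every symbol $\zeta\in\Sigma\cup V$ and every value $x$ of $\zeta$. In goals, "unspecified" counts as a value.

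An initial state $\mathbf I$ is translated into $f_{\rm init}\cup\bigcup_\zeta t_{\rm init}(\zeta,\mathbf I(\zeta))$. For the targets $\mathcal S_{\mathcal L}$ and $\mathcal S_{\mathcal B}$, this set must be complete and consistent. Goals are translated in the same way. An instance must be solvable iff its translation is.

The **width** is the largest size of a set $t_{\rm init}(\zeta,x)$ or $t_{\rm goal}(\zeta,x)$. We distinguish two restrictions.

- A scheme is **modular** if these sets are computed in polynomial time from $\zeta$ and $x$ alone. For propositional sources this is Nebel's definition.
- A scheme is **bounded** if its width is at most a constant. The sets may depend on $\Xi$ in any way.

A modular scheme can be unbounded only by giving ever larger translations to symbols with ever longer names. Nebel's own schemes have width at most two.

A scheme has **growth** $g$ if, whenever an instance has a plan of length $T$, its translation has a plan of length at most $g(T)$. The function $g$ may not depend on the domain. Growth $T+O(1)$ and growth $O(T+1)$ are what Nebel calls preserving plan size exactly and linearly. For our target these coincide.

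**Proposition 1** *A scheme into $\mathcal S_{\mathcal L}$ with linear growth can be turned into one with growth $T+1$ and the same translations. Polynomial-time computability is preserved.*

**Proof.** Let the growth be at most $k(T+1)$. For each sequence of at most $k$ operators that is executable in some state, add a macro operator. It requires the literals that the sequence needs before writing their atoms, and it performs the last write to each atom. There are polynomially many macros, and they do not change reachability. ■

Table 1 shows the results of the next two sections. The entry "none" means that no scheme of the given kind has any growth function.

| Effect type | Example | $\mathcal S_\Gamma$, bounded | $\mathcal S_{\Gamma,q_0}$, bounded | $\mathcal S_\Gamma$, polynomial width |
|---|---|---|---|---|
| overwriting | assignment | $T$ | $T$ | $T$ |
| simple, not overwriting | latch | none | $T+1$ | $T+1$ |
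| in **DA**, not simple | passenger | none | polynomial, and $\Omega(T^2)$ | $T+1$ |
| not in **DA** | level, toggle | none | none | open |

Table 1: Plan growth for factored effects

## 4. Compilability with Growth Independent of the Domain

### 4.1 Overwriting Effects

The common idea of our constructions is to avoid storing the value of a variable. We store which reasons for having a wrong value have been ruled out. The test for a value is then a conjunction.

**Theorem 2** *If $\Gamma$ is overwriting, there is a polynomial-time, modular, bounded scheme from $\mathcal S_\Gamma$ to $\mathcal S_{\mathcal L}$ that translates operators one by one and leaves the set of plans unchanged.*

**Proof.** Give each variable the atoms $\mathit{reach}_{y,A}$ and $\mathit{clear}_{b,B}$, where $y\in Q$, the sets $A,B\subseteq\Gamma$ contain $\mathbf 1$, and $b\in\Gamma-B$. For initial value $x$, the atom $\mathit{reach}_{y,A}$ is true iff $y\in x\cdot A^*$, and all atoms $\mathit{clear}_{b,B}$ are true.

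A letter $a$ adds $\mathit{reach}_{y,A}$ if $a\notin A$. It deletes $\mathit{clear}_{b,B}$ if $a=b$ and adds it if $a\notin B\cup\{b\}$. After a word $w$, therefore,

- $\mathit{reach}_{y,A}$ is false iff $w\in A^*$ and $y\notin x\cdot A^*$;
- $\mathit{clear}_{b,B}$ is false iff $w\in\Gamma^*bB^*$.

In preconditions and goals, replace $v=y$ by the set $\beta(y)$ of all atoms $\mathit{reach}_{y,A}$ and all atoms $\mathit{clear}_{b,B}$ with $y\notin y\cdot bB^*$. It suffices to show that $\beta(y)$ holds after $w$ iff $x\cdot w=y$.

Suppose $x\cdot w=y$. Then all atoms $\mathit{reach}_{y,A}$ hold. If $w=ubz$ with $z\in B^*$, then $y\cdot bz=x\cdot ubzbz=y$, so $\mathit{clear}_{b,B}\notin\beta(y)$. Hence $\beta(y)$ holds.

Suppose $x\cdot w\ne y$ and $y\cdot w=y$. Put $A=\mathit{alph}(w)$. If $x\cdot u=y$ for some $u\in A^*$, then $x\cdot w=x\cdot uw=y$, a contradiction. So $\mathit{reach}_{y,A}$ is false.

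Finally, suppose $y\cdot w\ne y$. Let $bz$ be the shortest suffix of $w$ that moves $y$, and put $B=\mathit{alph}(z)$. Then $y\cdot z=y$, and $b\notin B$ because otherwise $bz\equiv z$. If $y\cdot bz'=y$ for some $z'\in B^*$, then $y\cdot bz=y\cdot bz'z=y$, a contradiction. So $\mathit{clear}_{b,B}$ belongs to $\beta(y)$ and is false. ■

Nebel's copy effect is overwriting if the two atoms involved are regarded as one four-valued variable. His lower bound relies on these atoms being translated separately.

### 4.2 Effects in DA with Translations of Polynomial Width

A **ranker** is a nonempty sequence of moves of the form "go right to the next $a$" or "go left to the previous $a$." It starts before the word if its first move goes right, and after the word otherwise. On a given word it reaches a position or is undefined. The following fact combines the theorem of Thérien and Wilke (1998) with Theorem 3.8 of Weis and Immerman (2009).

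**Proposition 3** *If $\Gamma$ is in* **DA**, *there is a number $d$ with the following property. If the same rankers of length at most $d$ are defined on $w$ and $w'$, and any two of them compare in the same way ($<$, $=$ or $>$) in both words, then $w\equiv w'$.*

List these rankers as $\rho_1,\dots,\rho_k$, with prefixes before their extensions. The **profile** of a word is the tuple of their positions, with "undefined" as a possible entry.

A profile prescribes the letters at some positions and forbids certain letters in certain intervals. The words of length $\tau$ with a given profile thus form a **box** $\Theta=A_1\times\dots\times A_\tau$ with $A_i\subseteq\Gamma$. We call $|\Theta|=\tau$ its length.

Hence $\Gamma^\tau$ is partitioned into at most $(\tau+1)^k$ nonempty boxes, which can be listed in time polynomial in $\tau$. All words in a box induce the same map, so $x\cdot\Theta$ is well defined. An operator can rule out a box by looking only at its own letter, and this needs no conditional effect.

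**Theorem 4** *If $\Gamma$ is in* **DA**, *there is a polynomial-time scheme from $\mathcal S_\Gamma$ to $\mathcal S_{\mathcal L}$ with polynomial width and growth $T+1$.*

**Proof.** Let $V=\{v_1,\dots,v_n\}$, where we may assume $n\ge1$. We divide plans into rounds of $n$ steps. Control atoms count the steps of a round and enforce the order of operators described below. The atoms in $\Sigma$ are kept as they are.

For each $v\in V$, each $x\in Q$ and each box $\Theta$ of length at most $n$, introduce an atom $\mathit{ex}(v,x,\Theta)$, read "excluded." The invariant after $\tau$ steps of a round is as follows. The atom is false iff $v$ began the round with value $x$ and the first $\min(\tau,|\Theta|)$ letters applied to $v$ in the round fit $\Theta$.

For each variable, exactly one atom with $|\Theta|=\tau$ is then false. So $v$ has value $y$ iff all atoms in
$$\mathit{test}_\tau(v,y)=\{\mathit{ex}(v,x,\Theta)\mid |\Theta|=\tau,\ x\cdot\Theta\ne y\}$$
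hold. There are three kinds of operators.

1. Each source operator has a copy for each count $\tau<n$. The copy uses $\mathit{test}_\tau$ for its preconditions on variables. It adds $\mathit{ex}(v,x,\Theta)$ whenever $|\Theta|>\tau$ and its letter for $v$ lies outside component $\tau+1$ of $\Theta$.
2. After a full round, $n$ *reset* steps start the next one. Step $j$ has one variant for each $y$. It requires $\mathit{test}_n(v_j,y)$ and makes $\mathit{ex}(v_j,x,\Theta)$ true if $x\ne y$ and false otherwise.
3. At any count $\tau$, outside a reset phase, a *stop* operator ends the simulation. It adds all atoms $\mathit{ex}(v,x,\Theta)$ with $|\Theta|\ne\tau$.

An initial value is translated into the same assignment that a reset produces. The goal requires that the simulation has stopped, and $v=y$ is translated into $\bigcup_\tau\mathit{test}_\tau(v,y)$.

The invariant follows by induction, so solvability is preserved in both directions. A plan of length $T$ needs at most $T$ reset steps and one stop step. Proposition 1 completes the proof. ■

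A variant works for every $\Gamma$. Fix a constant round length $r$ and use single words as boxes. The resulting scheme is modular and bounded, and plans of length at most $r$ grow by one step. Lower bounds for factored effects must therefore use plans of unbounded length.

### 4.3 Bounded Translations for a Fixed Start Value

With a fixed start value, the initial values of the atoms $\mathit{ex}$ can be placed in $f_{\rm init}$. Only the goal translation is still too wide. We narrow it by computing a short description of each final value at the end of the plan. The following notions will also be used for the lower bounds.

Let $Q_0$ be the set of admissible initial values, either $Q$ or $\{q_0\}$. A **code** consists of a finite set $P$ of atoms, a truth assignment $\alpha(x)$ on $P$ for each $x\in Q_0$, and a set $\beta(y)$ of literals over $P$ for each $y\in Q$.

A **write** is a consistent set of literals over $P$, applied as an unconditional effect. A sequence $\sigma$ of writes **realizes** the word $w$ if, for all $x\in Q_0$ and $y\in Q$,
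$$\text{the result of applying }\sigma\text{ to }\alpha(x)\text{ satisfies }\beta(y)\quad\Longleftrightarrow\quad x\cdot w=y.$$

A **script** for a fixed code provides, in time polynomial in $T$, a list of instructions for words of length $T$. Each instruction inspects a bounded number of specified positions and determines a write from the letters there. For every $w\in\Gamma^T$, the resulting sequence must realize $w$.

**Lemma 5** *Let $\Gamma$ be in* **DA** *and $Q_0=\{q_0\}$. A script of length $\ell(T)$ yields a polynomial-time, modular, bounded scheme from $\mathcal S_{\Gamma,q_0}$ to $\mathcal S_{\mathcal L}$ with growth $O(T+\ell(T)+1)$.*

**Proof.** Extend the construction of Theorem 4, before macros are added. Each variable gets a copy of $P$, initialized to $\alpha(q_0)$. The goal $v=y$ is translated into its copy of $\beta(y)$. New atoms record which source operator was used at each count and whether a reset has occurred. After the stop operator, one of two final phases must be completed.

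If no reset has occurred, the records contain the whole source plan, and the script for its length is run. For each instruction, and each choice of source operators at the inspected positions, there is a target operator. It checks the records and performs the appropriate write for all variables at once. There are polynomially many such operators.

If a reset has occurred, the variables are treated one at a time. One step checks through the atoms $\mathit{ex}$ that $v_j=y$, and sets the copy of $P$ to an assignment that satisfies $\beta(y)$ and no other $\beta(y')$. Such an assignment is obtained by running the script on a word that leads to $y$. This phase has $n$ steps and is needed only when $T>n$.

After either phase, each copy of $\beta(y)$ holds iff its variable has value $y$. ■

**Theorem 6** *If $\Gamma$ is in* **DA**, *there is a polynomial-time, modular, bounded scheme from $\mathcal S_{\Gamma,q_0}$ to $\mathcal S_{\mathcal L}$ whose growth is a polynomial in $T$. If $(\Gamma,q_0)$ is simple, growth $T+1$ is possible.*

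**Proof.** For the first claim we build a decision list, in the spirit of Gavaldà and Thérien (2003). Use one atom per value, with $\beta(y)$ consisting of the atom for $y$.

Consider the profiles of words of length $T$. Say that a profile *matches* $w$ if, for each of its defined entries $h$, the word $w$ has at that position the letter sought by the last move of $\rho_h$. Order the profiles lexicographically. In entry $h$, prefer smaller positions if that move goes right and larger positions if it goes left, and put "undefined" last.

The true profile of $w$ is the best matching one. To see this, take the first entry at which another matching profile differs from it. The last move of that ranker starts from the same place in both profiles. The true profile contains the nearest occurrence of the sought letter, whereas the other contains a farther one or "undefined."

The script runs through the profiles from worst to best. If a profile matches and has box $\Theta$, the script makes the atom for $q_0\cdot\Theta$ true and all others false. Its length is at most $(T+1)^k$.

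For the second claim, use an atom $p_L$ for each simple language $L$, with one description of $L$ fixed. The atom is to end up false iff $w\in L$. Put $\beta(y)=\{p_L\mid L\subseteq L_{\ne y}\}$. Initially $p_L$ is false for $L=A^*$ and true for the other two forms. The script makes three sweeps over the word.

1. The first goes from left to right and treats the languages $A^*bB^*$. The letter $b$ deletes $p_L$, and letters outside $B\cup\{b\}$ add it.
2. The second goes from right to left and treats the languages $B^*bA^*$ in the same way.
3. The third treats all three forms and adds $p_L$ at every letter outside $A$.

This script has length $3T$. Both claims now follow from Lemma 5 and Proposition 1. ■

**Example 3** *The passenger has a script of length $O(T^2)$. First write* boarded *for each position holding* board. *Then write* served *for each pair of positions holding* board *and, later,* leave.

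## 5. The Limits of Compilation

### 5.1 Bounded Schemes Are Local

A target operator is chosen from a polynomial set, so it can identify only a constant number of source operators. We turn this observation into a statement about words and writes. The reason is that, in a domain with very many variables, a few target steps carry almost no information about the letters that the unidentified source steps apply to a typical variable.

**Lemma 7** *Suppose a bounded scheme from $\mathcal S_\Gamma$ or $\mathcal S_{\Gamma,q_0}$ to $\mathcal S_{\mathcal B}$ has growth $g$. Then there is a positive integer $c$ such that, for every $T\ge1$ and $t=g(T)$, there are*

- *a code with $|P|\le c$,*
- *for each $w\in\Gamma^T$, a nonempty set $\mathcal R(w)$ of sequences of $t$ writes, all realizing $w$, and*
- *for each $K\subseteq[t]$, a set $D(K)\subseteq[T]$ with $|D(K)|\le c|K|$,*

*with the following* **transfer property**. *If $w$ and $w'$ agree on $D(K)$ and $\sigma\in\mathcal R(w)$, then some $\sigma'\in\mathcal R(w')$ agrees with $\sigma$ on $K$.*

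**Proof.** Fix $T$. All asymptotic notation in this proof refers to a parameter $N\to\infty$.

*Step 1: the domain.* Choose letters $u_j(i,o)$ for $j,o\in[N]$ and $i\in[T]$ with the following property. For any list of at most $2T$ distinct pairs $(i,o)$, and for uniformly random $j$, the list of letters $u_j(i,o)$ is within $o(1)$ of the uniform distribution. Independent random letters have this property with high probability. Indeed, Hoeffding's inequality with deviation $N^{-1/3}$ survives a union bound over the $O(N^{2T})$ conditions.

The domain has variables $v_1,\dots,v_N$ and atoms $\mathit{step}_i$ and $\mathit{mark}_{i,o}$. Operator $(i,o)$ requires and deletes $\mathit{step}_{i-1}$, adds $\mathit{step}_i$ and $\mathit{mark}_{i,o}$, and applies $u_j(i,o)$ to each $v_j$. For $\pi\in[N]^T$, put
$$w_j(\pi)=u_j(1,\pi_1)\cdots u_j(T,\pi_T).$$

Consider the instance in which initially $\mathit{step}_0$ is the only true atom and $v_j=x_j$, and whose goal consists of all $\mathit{mark}_{i,\pi_i}$ and all $v_j=y_j$. It is solvable iff $y_j=x_j\cdot w_j(\pi)$ for all $j$, and then it has a plan of length $T$.

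For large $N$ the domain has size at most $N^3$. The target therefore has at most $N^\kappa$ operators, including a no-op that we add for padding. The integer $\kappa$ depends only on the scheme.

*Step 2: isolating variables.* Let $P_j$ be the set of atoms occurring in the sets $\beta_j(y)=t_{\rm goal}(v_j,y)$ for $y\in Q$. Then $|P_j|\le\varphi$ for a constant $\varphi$.

Say that $v_j$ *controls* an atom if the atom occurs both positively and negatively among the sets $t_{\rm init}(v_j,x)$, $x\in Q_0$. All translated initial states are consistent, so an atom has at most one controller. They are also complete, so changing $x_j$ changes only atoms controlled by $v_j$.

Draw an arc from $j$ to $j'\ne j$ if $v_{j'}$ controls an atom of $P_j$. This graph has out-degree at most $\varphi$, and hence an independent set $J$ of size at least $N/(2\varphi+1)$. Fix the initial values outside $J$. For $j\in J$, the initial assignment on $P_j$ is now a function $\alpha_j(x_j)$.

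For each $\pi$, every vector $x\in Q_0^J$ determines one solvable instance. Some sequence $\Delta(\pi)$ of $t$ target operators solves the translations for at least a fraction $N^{-\kappa t}$ of these vectors. If $m$ coordinates each omit a value of $Q_0$ on this set of vectors, the fraction is at most $(1-1/|Q|)^m$. So all but $O(\log N)$ coordinates take every value in $Q_0$.

Let $\sigma^j(\pi)$ be the sequence of effects of $\Delta(\pi)$, restricted to $P_j$. If coordinate $j$ takes every value, then $\sigma^j(\pi)$ realizes $w_j(\pi)$ for the code $(P_j,\alpha_j,\beta_j)$. To see this, choose a vector in the set with the desired $x_j$. The final state satisfies $\beta_j(x_j\cdot w_j(\pi))$ and all other parts of the translated goal. If it also satisfied $\beta_j(y)$ for a different $y$, then $\Delta(\pi)$ would solve the translation of an unsolvable instance.

*Step 3: the sets $D(K)$.* For $K\subseteq[t]$ and $S\subseteq[T]$, let $C(\pi,K,S)$ be the set of all $\pi'$ such that $\Delta(\pi')$ agrees with $\Delta(\pi)$ on $K$ and $\pi'$ agrees with $\pi$ on $S$. For fixed $K$ there are at most $N^{\kappa|K|}$ sets $C(\pi,K,\emptyset)$. Hence all but a fraction $2^t/N$ of the $\pi$ satisfy
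$$|C(\pi,K,\emptyset)|\ge N^{T-(\kappa+1)|K|}\quad\text{for all }K.$$

For each such $\pi$ and each $K$, choose an inclusion-maximal $S$ with
$$|C(\pi,K,S)|\ge N^{-|S|/2}\,|C(\pi,K,\emptyset)|.$$
The left side is at most $N^{T-|S|}$, so $|S|\le2(\kappa+1)|K|$.

The number of possible maps $K\mapsto S$ does not depend on $N$. Thus one map $D$ is shared by a set $X$ of $\Omega(N^T)$ sequences $\pi$. By maximality, for $\pi\in X$ and $i\notin D(K)$,
$$|C(\pi,K,D(K)\cup\{i\})|\le N^{-1/2}\,|C(\pi,K,D(K))|.\tag{1}$$

*Step 4: independence.* Fix $K$. The sets $C(\pi,K,D(K))$ partition $[N]^T$ into *cells*. Identify the set $\Gamma$ arbitrarily with a cyclic group. Let $\chi$ be a nontrivial character of $\Gamma^{[T]-D(K)}$, and let $i$ be a coordinate on which it depends. For a cell $C$, put
$$Z_j(C)=\sum_{\pi\in C\cap X}\chi(w_j(\pi)).$$

Expand $|Z_j(C)|^2$ as a sum over pairs $\pi,\pi'$ and average over $j\in[N]$. By Step 1, each pair with $\pi_i\ne\pi'_i$ contributes $o(1)$, uniformly. By (1), there are at most $N^{-1/2}|C|^2$ other pairs. The Cauchy–Schwarz inequality now gives
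$$\mathbb E_j\sum_C|Z_j(C)|=o(N^T).$$

There are only constantly many pairs $(K,\chi)$, and $J$ and $X$ have density $\Omega(1)$. By averaging, we can choose $j\in J$ with two properties. First, $\sum_C|Z_j(C)|=o(|X|)$ for all $(K,\chi)$. Second, $\sigma^j(\pi)$ realizes $w_j(\pi)$ for all but $o(|X|)$ of the $\pi\in X$.

Rename the atoms of $P_j$ as elements of $[\varphi]$. Pass to a subsequence of values of $N$ on which the code and $D$ are constant and on which the distribution of $(w_j(\pi),\sigma^j(\pi))$, for uniform $\pi\in X$, converges. Let $(w,\sigma)$ have the limit distribution. Then $\sigma$ realizes $w$ with probability one.

The restriction of $\sigma^j(\pi)$ to $K$ and the restriction of $w_j(\pi)$ to $D(K)$ are constant on each cell. In the limit, therefore, every $\chi$ has mean zero conditional on $(\sigma|_K,w|_{D(K)})$. So the rest of $w$ is uniform and independent of this pair.

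For $K=\emptyset$ we have $D(K)=\emptyset$, so $w$ is uniform. For general $K$, the distribution of $\sigma|_K$ given $w$ depends only on $w|_{D(K)}$. Let $\mathcal R(w)$ be the support of $\sigma$ given $w$, and put $c=\max(\varphi,2\kappa+2)$. ■

The set $D(K)$ may be larger than the union of the sets $D(\{k\})$ for $k\in K$. In particular, we cannot directly transfer the information that an atom is *never* written after some step, because this concerns too many steps. We get around the problem by choosing sequences whose last writes come as late as possible.

Let $\lambda_p(\sigma)$ be the last index at which $\sigma$ writes the atom $p$, or $0$ if there is none. Let $K(\sigma)$ be the set of nonzero indices $\lambda_p(\sigma)$, and call $\sum_p\lambda_p(\sigma)$ the **height** of $\sigma$.

Suppose $\sigma'$ agrees with $\sigma$ on $K(\sigma)$. An index $k$ is **late** in $\sigma'$ if $\sigma'_k$ writes some $p$ with $k>\lambda_p(\sigma)$. If there is a late index, then $\sigma'$ has greater height than $\sigma$. If there is none, the two sequences have the same net effect.

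With $s=c(c+1)$, the sets $D(K(\sigma))$ and $D(K(\sigma)\cup\{k\})$ have at most $s$ elements.

### 5.2 Arbitrary Initial Values

An atom that has been written no longer depends on the initial value. This has strong consequences when the initial value can vary.

**Theorem 8** *If a bounded scheme from $\mathcal S_\Gamma$ to $\mathcal S_{\mathcal B}$ has a growth function, then $\Gamma$ is overwriting.*

**Proof.** We first prove:
$$\text{if }u\text{ is a subword of }w\text{ and }x\cdot u\in Q\cdot w,\text{ then }x\cdot w=x\cdot u.\tag{2}$$

Write $y=x\cdot u=x'\cdot w$. Obtain $z$ from $u$ by placing $s+|w|$ identity letters in every gap and at both ends. Apply Lemma 7 with $T=|z|$, and take $\sigma\in\mathcal R(z)$.

Enter the missing letters of $w$ in the gaps, avoiding $D(K(\sigma))$. This gives a word $z'\equiv w$. By transfer, some $\sigma'\in\mathcal R(z')$ agrees with $\sigma$ on $K(\sigma)$, and so writes every atom that $\sigma$ writes.

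Consider a literal of $\beta(y)$. If $\sigma'$ writes its atom, then the literal holds after $\sigma'$ from every starting assignment, because it does so from $\alpha(x')$. Otherwise $\sigma$ does not write the atom either, and $x\cdot u=y$ implies that the literal holds in $\alpha(x)$. In both cases it holds after applying $\sigma'$ to $\alpha(x)$. Thus $x\cdot w=y$, which proves (2).

With $u$ empty, (2) says that $w$ fixes every value in $Q\cdot w$. Hence $w^r\equiv w$ for all $r\ge1$. Now let $\mathit{alph}(u)\subseteq\mathit{alph}(w)$. Up to identity letters, $uw$ is a subword of some $w^r$, and $x\cdot uw\in Q\cdot w=Q\cdot w^r$. By (2), $x\cdot uw=x\cdot w^r=x\cdot w$. ■

### 5.3 Effects outside DA Cannot Be Compiled Away

For a fixed start value we use a word that has the wrong value but looks correct on every small set of positions. This is the method of limits from depth-three circuit complexity (Håstad, Jukna, & Pudlák, 1995). The arrangement in blocks resembles that of Barloy et al. (2022).

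**Theorem 9** *If a bounded scheme from $\mathcal S_{\Gamma,q_0}$ to $\mathcal S_{\mathcal B}$ has a growth function, then $\Gamma$ is in* **DA**.

**Proof.** Let $e$ be a nonempty word with $ee\equiv e$, let $\mathit{alph}(z)\subseteq\mathit{alph}(e)$, and let $x=q_0\cdot u$. Put
$$W=u\,e^{(s+1)(|z|+2)},\qquad T=(s+1)|W|.$$
Divide $[T]$ into consecutive blocks of size $s+1$, one for each letter of $W$. Let $\mathcal Y$ be the set of words that carry each letter of $W$ at one position of its block and have $\mathbf 1$ elsewhere. Among all $w\in\mathcal Y$ and $\sigma\in\mathcal R(w)$, choose a pair for which $\sigma$ has maximal height.

The set $D(K(\sigma))$ meets at most $s$ blocks. It therefore misses the blocks of some $|z|+2$ consecutive copies of $e$. In those blocks, replace letters by $\mathbf 1$ so that what remains spells $eze$, up to identity letters. The resulting word $w'$ satisfies $w'\equiv ueze$. By transfer, some $\sigma'\in\mathcal R(w')$ agrees with $\sigma$ on $K(\sigma)$.

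Suppose an index $k$ is late in $\sigma'$. Every block has a position outside $D(K(\sigma)\cup\{k\})$. Put each erased letter back at such a position of its block. This gives a word $w''\in\mathcal Y$, and some member of $\mathcal R(w'')$ agrees with $\sigma'$ on $K(\sigma)\cup\{k\}$. Its height exceeds that of $\sigma$, a contradiction.

Hence $\sigma$ and $\sigma'$ have the same net effect. It follows that $q_0\cdot w'=q_0\cdot w$, that is, $x\cdot eze=x\cdot e$. ■

### 5.4 The Gap between Linear and Quadratic Growth

With fewer than quadratically many target steps, we can find source positions whose contributions to the writes are independent of each other. Such contributions can recognize only simple languages.

**Theorem 10** *If $(\Gamma,q_0)$ is not simple, then every growth function of a bounded scheme from $\mathcal S_{\Gamma,q_0}$ to $\mathcal S_{\mathcal B}$ is $\Omega(T^2)$.*

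**Proof.** Assume that for every $\varepsilon>0$ there are arbitrarily large $T$ with $t=g(T)\le\varepsilon T^2$. We show that $(\Gamma,q_0)$ is simple.

*Claim.* For every word $W$ of length $m$ there are a code with $|P|\le c$, a sequence $\sigma$ of writes, and index sets $K_0,E_1,\dots,E_m$ with the following property. For every $H\subseteq[m]$, the subsequence of $\sigma$ on
$$K_H=K_0\cup\bigcup_{h\in H}E_h$$
realizes the subword of $W$ on $H$.

To prove the claim, take $\varepsilon$ small and $T$ large in terms of $m$ and $c$. Choose $\sigma^0\in\mathcal R(\mathbf 1^T)$ of maximal height, and put $K_0=K(\sigma^0)$. For $i\in[T]$, let
$$E(i)=\{k\in[t]\mid i\in D(K_0\cup\{k\})\}.$$
Since $\sum_i|E(i)|\le st$, at least $T/2$ positions satisfy $|E(i)|\le2s\varepsilon T$. Choose $i_1,\dots,i_m$ independently and uniformly among them, and put $E_h=E(i_h)$.

We have $|D(K_H)|\le c^2+2cms\varepsilon T$. For $h\notin H$, the position $i_h$ is independent of $K_H$. It therefore lies in $D(K_H)$ with probability at most $2c^2/T+4cms\varepsilon$. By a union bound there is a choice of distinct positions such that
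$$i_h\notin D(K_H)\quad\text{whenever }h\notin H.\tag{3}$$
Renumber them in increasing order.

Let $W^H\in\Gamma^T$ have the letter $W_h$ at position $i_h$ for $h\in H$, and $\mathbf 1$ elsewhere. By (3) with $H=\emptyset$, some $\sigma\in\mathcal R(W^{[m]})$ agrees with $\sigma^0$ on $K_0$. By (3) again, for every $H$ some $\sigma^H\in\mathcal R(W^H)$ agrees with $\sigma$ on $K_H$.

No index $k\notin K_H$ is late in $\sigma^H$ relative to $\sigma^0$. For such a $k$, the words $W^H$ and $\mathbf 1^T$ agree on $D(K_0\cup\{k\})$, so lateness would give a member of $\mathcal R(\mathbf 1^T)$ of greater height. Consequently the last write of $\sigma^H$ to any atom lies in $K_H$. Thus $\sigma^H$ has the same net effect as the subsequence of $\sigma$ on $K_H$, and the claim follows.

Now let $w\in L_{\ne y}$. We must find a simple language that contains $w$ and is contained in $L_{\ne y}$. If $w$ consists of identity letters, take $\{\mathbf 1\}^*$.

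Otherwise put $A=\mathit{alph}(w)$. List the letters of $A-\{\mathbf 1\}$ as $a_1,\dots,a_n$ in the order of their first occurrences in $w$, and as $b_1,\dots,b_n$ in the order of their last occurrences. The word $w$ belongs to each of the simple languages
$$\{\mathbf 1,a_1,\dots,a_{j-1}\}^*\,a_j\,A^*\qquad\text{and}\qquad A^*\,b_j\,\{\mathbf 1,b_{j+1},\dots,b_n\}^*.\tag{4}$$
With $r=|Q|$, put
$$U=\prod_{j=1}^n(a_1\cdots a_j)^r\ \prod_{j=1}^n(b_j\cdots b_n)^r .$$

We show that for every $y'\ne q_0\cdot U$, one of the languages (4) is contained in $L_{\ne y'}$. This suffices. The conclusion is false for $y'=q_0\cdot w$, so $q_0\cdot U=q_0\cdot w$, and we may then take $y'=y$.

Apply the claim to $W=U^{2c(2r+1)}$. For each copy of $U$, the corresponding subsequence of $\sigma$ leaves some literal of $\beta(y')$ false. There are at most $2c$ literals, so $2r+1$ copies share such a literal $l$. Let $H$ be the union of these copies.

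Consider the last write to the atom of $l$ within $K_H$. If there is none, $l$ is false in $\alpha(q_0)$ and remains false for every subset of $H$. Otherwise this write is also the last one for one of the copies, so it makes $l$ false, and its index lies in $K_0$ or in some $E_h$ with $h\in H$. In every case there is an $h\in H$ such that all subwords on subsets of $H$ containing $h$ belong to $L_{\ne y'}$.

At least $r$ of the chosen copies lie entirely on one side of $h$. Suppose they lie to the right, and let $W_h=a_j$. Within its own copy, position $h$ is preceded by $(a_1\cdots a_{j-1})^r$. So $ua_jz\in L_{\ne y'}$ for all $u\in\{a_1,\dots,a_{j-1}\}^*$ and $z\in A^*$ of length at most $r$. Any value reachable from another over a given alphabet is reachable in fewer than $r$ steps. The length restriction can therefore be dropped, and the first language in (4) is contained in $L_{\ne y'}$.

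If the copies lie to the left, let $W_h=b_j$. Within its own copy, position $h$ is followed by $(b_{j+1}\cdots b_n)^r$. The same argument gives the second language in (4). ■

Theorems 2, 6, 8, 9 and 10 together give the classification.

**Corollary 11** *For bounded schemes with target $\mathcal S_{\mathcal L}$ or $\mathcal S_{\mathcal B}$, the following hold.*

1. *$\mathcal S_\Gamma$ can be compiled with growth $T$ if $\Gamma$ is overwriting, and with no growth function otherwise.*
2. *$\mathcal S_{\Gamma,q_0}$ can be compiled with growth $T+1$ if $(\Gamma,q_0)$ is simple. If the pair is not simple but $\Gamma$ is in* **DA**, *polynomial growth is possible and growth $\Omega(T^2)$ is necessary. If $\Gamma$ is not in* **DA**, *no growth function is possible.*

By Example 3, the optimal growth of bounded schemes for passengers that start out waiting is $\Theta(T^2)$. This is a statement about all domains with this effect type, rather than about a particular elevator benchmark.

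### 5.5 Toggles under Arbitrary Modular Translations

A toggle variable is an ordinary atom with the conditional effects $p\Rightarrow\neg p$ and $\neg p\Rightarrow p$. The corresponding formalism is thus a fragment of Nebel's $\mathcal S_{\mathcal{LC}}$. For this fragment we can exclude linear growth without assuming boundedness.

We use the following result of Buhrman, Cleve, de Wolf, and Zalka (1999). The conjunction of $t$ bits can be approximated within $\delta$, on all Boolean inputs, by a real polynomial of degree $O(\sqrt{t\log(2/\delta)})$.

**Theorem 12** *Every growth function of a modular scheme from STRIPS with toggles to $\mathcal S_{\mathcal{BI}}$ is $\Omega(T^2/\log T)$.*

**Proof.** Suppose $t=g(T)\le\varepsilon T^2/\log T$, where $\varepsilon$ is small in terms of the scheme and $T$ is large. Use the domain from Step 1 of Lemma 7 with $N=2^{T^2}$, names of length $O(\log N)$, and all variables initially $0$. The target has at most $N^\kappa$ operators. By modularity, each set $t_{\rm goal}(v_j,0)$ has size $T^{O(1)}$.

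Let $\chi_j(\pi)$ be $1$ if $w_j(\pi)$ contains an even number of flips, and $-1$ otherwise. By Hoeffding's inequality and a union bound, the letters can be chosen so that
$$|\mathbb E_j\,\chi_j(\pi)\chi_j(\pi')|\le N^{-1/3}\quad\text{for all }\pi\ne\pi'.$$
For each $\pi$, let $\Delta(\pi)$ be a target plan for the corresponding solvable instance, padded to length $t$.

Call $K\subseteq[t]$ *small* if $\kappa|K|\le T-1$. For small $K$, partition $[N]^T$ into at most $N^{T-1}$ cells according to $\Delta(\pi)|_K$, and put
$$\gamma_j(K)=N^{-T}\sum_C\Big|\sum_{\pi\in C}\chi_j(\pi)\Big|.$$
Over $j$, the inner sum has mean square at most $|C|+N^{-1/3}|C|^2$. Hence $\mathbb E_j\,\gamma_j(K)\le N^{-1/2}+N^{-1/6}$, and some $j$ satisfies
$$\sum_{K\text{ small}}\gamma_j(K)\le2^{t+1}N^{-1/6}\le2^{-T^2/7}.\tag{5}$$

The term $K=\emptyset$ shows that $\chi_j(\pi)=-1$ for at least a third of all $\pi$. For each of these, some literal of $t_{\rm goal}(v_j,0)$ fails to hold after $\Delta(\pi)$, as in Step 2 of Lemma 7.

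By the pigeonhole principle, there are such a literal $l$ and an index $k\in\{0,\dots,t\}$ for which the following event $Z$ has probability $\delta\ge T^{-O(1)}$: step $k$ makes $l$ false, or $k=0$ and $l$ does not hold initially, and no later step writes its atom. The event implies $\chi_j=-1$, since otherwise $l$ is part of the goal. So $|\mathbb E_\pi[Z\chi_j]|=\delta$.

The initial state is the same for all $\pi$. Thus $Z$ is a conjunction of $t$ bits, each determined by one step of $\Delta(\pi)$. Approximate it within $\delta/2$ by a polynomial $F$ of degree $O(\sqrt{t\log T})$. For small $\varepsilon$, this degree is at most $(T-1)/\kappa$.

The Fourier coefficients of $F$ have absolute value at most $2$, and the Fourier monomial on $K$ is constant on each cell for $K$. Therefore
$$\delta/2\le|\mathbb E_\pi[F\chi_j]|\le2\sum_{K\text{ small}}\gamma_j(K).$$
This contradicts (5) for large $T$. ■

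In particular, the conclusion of Nebel's Theorem 11 already holds for conditional effects in which no atom influences another.

## 6. Summary and Discussion

We have classified factored conditional effects by the plan growth that compilation schemes with bounded translations can achieve. With arbitrary initial values, such a scheme has a growth function only when a translation of operators one by one already exists. With a fixed start value, the boundary is **DA**, and there is a gap between one extra step and quadratic growth. Boolean preconditions in the target do not change either classification.

Theorem 4 applies to compilers that may use large translations of facts, which includes those that receive the whole instance. For effects in **DA**, they can achieve polynomial size and essentially unchanged plan length together. The degree of the polynomial depends on the effect type, and we make no claim about the performance of planners on the result.

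Three questions remain open. First, we do not know whether **DA** is also the boundary for translations of polynomial width. Second, Corollary 11 does not cover modular translations that grow with the length of a symbol's name, for which we have only Theorem 12. Third, we have not determined the optimal exponent for every effect type in the intermediate case.

## References

Barloy, C., Cadilhac, M., Paperman, C., & Zeume, T. (2022). The regular languages of first-order logic with one alternation. In *Proc. LICS*. arXiv:2203.06075.

Büchner, C., Ferber, P., Seipp, J., & Helmert, M. (2024). Abstraction heuristics for factored tasks. In *Proc. ICAPS*.

Buhrman, H., Cleve, R., de Wolf, R., & Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In *Proc. FOCS*.

Gavaldà, R., & Thérien, D. (2003). Algebraic characterizations of small classes of Boolean functions. In *Proc. STACS*.

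Gazen, B. C., & Knoblock, C. A. (1997). Combining the expressivity of UCPOP with the efficiency of Graphplan. In *Proc. ECP*.

Gerevini, A. E., Percassi, F., & Scala, E. (2024). An effective polynomial technique for compiling conditional effects away. In *Proc. AAAI*.

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing, 45*(5).

Grosshans, N., McKenzie, P., & Segoufin, L. (2022). Tameness and the power of programs over monoids in DA. *Logical Methods in Computer Science, 18*(3).

Håstad, J., Jukna, S., & Pudlák, P. (1995). Top-down lower bounds for depth-three circuits. *Computational Complexity, 5*.

Nebel, B. (2000). On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research, 12*, 271–315. arXiv:1106.0247.

Tesson, P., & Thérien, D. (2002). Diamonds are forever: The variety DA. In *Semigroups, Algorithms, Automata and Languages*. World Scientific.

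Thérien, D., & Wilke, T. (1998). Over words, two variables are as powerful as one quantifier alternation. In *Proc. STOC*.

Torralba, Á., & Sievers, S. (2019). Merge-and-shrink task reformulation for classical planning. In *Proc. IJCAI*.

Weis, P., & Immerman, N. (2009). Structure theorem and strict alternation hierarchy for FO² on words. *Logical Methods in Computer Science, 5*(3). arXiv:0907.0616.
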